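# Tikhonov regularization is order optimal on some Hölder source set if and only if a weak link condition holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a bounded injective operator between Hilbert spaces with non-closed range, and let $B$ be a self-adjoint, strictly positive penalizing operator. We consider Tikhonov regularization with the penalty $\|Bx\|^2$ and a parameter that may depend on the solution and on the noise level. We prove that it attains the optimal order on at least one Hölder source set of $A$ if and only if a weak link condition holds between $AA^*$ and $AB^{-2}A^*$. The same condition governs component-wise multi-penalty regularization as long as the weight of the identity penalty stays away from zero. If the singular values of $A$ and $B^{-s}$ decay like the same power, the condition means that the classical link condition holds after $(A^*A)^{1/2}$ and $B^{-s}$ are raised to some power $\varepsilon\in(0,1]$. Without any spectral assumption, this fractional link condition yields Natterer's error bounds for solutions in $\mathcal D(B^p)$, $0\le p\le 2+s\varepsilon$.

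## 1. Introduction

This paper is concerned with the linear equation

$$Ax=y, \tag{1}$$

where $A:X\to Y$ is a bounded injective operator between Hilbert spaces whose range $\mathcal R(A)$ is not closed. Without loss of generality, $\mathcal R(A)$ is dense in $Y$. The solution $x^\dagger$ has to be recovered from data

$$y_\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta. \tag{2}$$

We write $|A|=(A^*A)^{1/2}$ and $|A^*|=(AA^*)^{1/2}$, and $\asymp$ denotes a two-sided estimate with positive constants. Under the Hölder source condition $x^\dagger\in\mathcal R(|A|^\tau)$, the optimal order of accuracy is $\delta^{\tau/(1+\tau)}$.

The Tikhonov–Phillips method minimizes

$$\|Ax-y_\delta\|^2+\alpha\|x\|^2. \tag{3}$$

It attains the optimal order for $0<\tau\le2$, whatever $A$ is, and saturates at $\delta^{2/3}$ [5]. A common remedy is to minimize instead

$$\|Ax-y_\delta\|^2+\beta\|Bx\|^2, \tag{4}$$

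where $B$ is a positive self-adjoint operator in $X$ with a bounded inverse. The analysis of (4) goes back to Natterer [12] and rests on the link condition

$$\|Ax\|\asymp\|B^{-s}x\|,\qquad x\in X, \tag{5}$$

with some $s>0$. Under (5), the order $\delta^{p/(p+s)}$ is attained for $x^\dagger\in\mathcal D(B^p)$, $0<p\le2+s$.

Naumova and Pereverzyev [13] pointed out that the theoretical case for preferring (4) to (3) depends on (5), which is restrictive and often impossible to check. As a safeguard they proposed the component-wise multi-penalty (MP) functional

$$\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2, \tag{6}$$

with $u+v$ as the approximate solution. They showed that (6) behaves like (3) for $\beta>1$ and, under (5), like (4) for $\alpha>1$. Parameter choice for multi-penalty schemes is studied further in [6]. The question behind the safeguard remains: is a link condition merely a device of the proofs, or does (4) need one in order to compete with (3)?

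Many sufficient conditions are known. They include link conditions with general index functions [11], range inclusions [1], one-sided estimates for iterative methods [4] and conditional stability estimates [3]. The difficulty caused by boundary conditions is examined in [14], and [10] gives a recent instance of the obstacles met when the operators do not commute. The converse theorems of [7, 15] concern spectral methods and infer the smoothness of a solution from a convergence rate. We know of no converse theorem that infers a two-sided relation between non-commuting $A$ and $B$.

Our goal is to prove such a theorem. Theorem 1 needs no further assumptions on $A$ and $B$. It states that (4), with $\beta$ depending on $x^\dagger$ and $\delta$, is order optimal on some Hölder source set if and only if

$$\|g(AB^{-2}A^*)^t\,y\|\asymp\||A^*|^t\,y\|,\qquad y\in Y, \tag{7}$$

for some index function $g$ and some $t>1$. The same is true of (6) with $\alpha$ bounded away from zero. Parameter rules for (4) that depend on the data are covered as well, provided that (4) converges for all exact data.

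For $g(\lambda)=\lambda^{s/(2s+2)}$, theorem 2 identifies (7) with the *fractional link condition*

$$\||A|^\varepsilon x\|\asymp\|B^{-s\varepsilon}x\|,\qquad x\in X, \tag{8}$$

for some $\varepsilon\in(0,1]$. It also extends Natterer's result, which is the case $\varepsilon=1$, to every $\varepsilon$, with the range $p\le 2+s\varepsilon$. Theorem 3 shows that this $g$ is the only one to be considered when the singular values of $A$ and $B^{-s}$ decay like the same power.

The proofs are given in section 2. The examples in section 3 show that (8) can be verified in situations where (5) fails, and that no lower bound on $\varepsilon$ can be imposed.

## 2. Order optimality and link conditions

After rescaling, we have $\|A\|\le1$ and $\|B^{-1}\|\le1$. In the proofs we identify $Y$ with $X$ by the polar decomposition of $A$, so that $A=|A|=|A^*|$. The letter $c$ stands for positive constants that may change from line to line. They do not depend on the regularization parameters, the noise level or running indices.

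An *index function* is a continuous non-decreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$ such that $g(\lambda)/\lambda$ is non-increasing.

Two classical facts will be used repeatedly.

* *Douglas' lemma* [2]. For bounded operators $H_1,H_2$, the following are equivalent: $\mathcal R(H_1)\subset\mathcal R(H_2)$; $\|H_1^*x\|\le c\|H_2^*x\|$ for all $x$; $H_1=H_2N$ with $\|N\|\le c$. If $H_1,H_2$ are injective and have the same range, then $N$ is an isomorphism.
* *The Heinz–Kato inequality* [8]. Let $H_1,H_2\ge0$ be bounded and let $M$ be an isomorphism. If $\|H_1x\|\asymp\|H_2Mx\|$, then $\|H_1^rx\|\asymp\|H_2^rMx\|$ for $0\le r\le1$. Equivalently, $M\mathcal R(H_1)=\mathcal R(H_2)$ implies $M\mathcal R(H_1^r)=\mathcal R(H_2^r)$.

We start with formulas for the minimizers. Put $K=AB^{-2}A^*$, $T=B^{-2}A^*A$ and

$$R_\beta=B^{-2}A^*(\beta I+K)^{-1},\qquad W_\beta=\beta(\beta I+K)^{-1},\qquad Q_\beta=I-R_\beta A. \tag{9}$$

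The minimizer of (4) is $R_\beta y_\delta$, and its error is $R_\beta\xi-Q_\beta x^\dagger$. Direct multiplication gives

$$AR_\beta=I-W_\beta,\quad AQ_\beta=W_\beta A,\quad Q_\beta=\beta(\beta I+T)^{-1},\quad R_\beta=(\beta I+T)^{-1}B^{-2}A^*. \tag{10}$$

The operator $T$ is in general not self-adjoint, and no uniform bound on

$$\mu_\beta:=1+\|Q_\beta\|$$

is available in advance. For $\beta,\gamma>0$ and $\theta=\gamma/\beta$, we obtain from (10)

$$R_\beta\xi-\theta Q_\beta x=\big(I+(\theta-1)Q_\beta\big)(R_\gamma\xi-Q_\gamma x). \tag{11}$$

In particular,

$$\|Q_\beta x\|\le\mu_\beta\|Q_\gamma x\|\qquad\text{for }\gamma\ge\beta. \tag{12}$$

Splitting the spectrum of $A$ at a point $a>0$, we also find

$$\mu_\beta\le2+a\|R_\beta\|+a^{-\tau}\|Q_\beta A^\tau\|. \tag{13}$$

The minimizers of (6) are $u=\alpha^{-1}A^*\rho$ and $v=\beta^{-1}B^{-2}A^*\rho$, where $\rho=y_\delta-A(u+v)$. Hence $u+v=R_{\alpha,\beta}y_\delta$ with

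$$R_{\alpha,\beta}=(\alpha^{-1}I+\beta^{-1}B^{-2})A^*(I+\alpha^{-1}AA^*+\beta^{-1}K)^{-1},\qquad R_{\infty,\beta}=R_\beta. \tag{14}$$

Fix $\alpha_0>0$. For $\alpha\in[\alpha_0,\infty]$ and $\gamma\ge\beta$, we have

$$\|R_\gamma\|\le c(1+\|R_{\alpha,\gamma}\|),\qquad \|Q_\beta x\|\le c\mu_\beta\|x-R_{\alpha,\gamma}Ax\|. \tag{15}$$

The first bound follows from $R_{\alpha,\gamma}(I+\alpha^{-1}AA^*W_\gamma)=\alpha^{-1}A^*W_\gamma+R_\gamma$. For the second, let $u,v$ be the minimizers for the parameters $\alpha,\gamma$ and the data $Ax$, and put $h=x-u-v$. Then $v=R_\gamma A(x-u)$, so $h=Q_\gamma(x-u)$. Moreover, $u=\alpha^{-1}A^*Ah$, so $\|u\|\le\|h\|/\alpha_0$. It remains to apply (12) to $x-u$.

For a linear reconstruction operator $R$, let $\operatorname{err}(R;x,\delta)=\sup_{\|\xi\|\le\delta}\|R(Ax+\xi)-x\|$. Considering $\xi$ together with $-\xi$, we see that

$$\max\{\|x-RAx\|,\ \delta\|R\|\}\le\operatorname{err}(R;x,\delta)\le\|x-RAx\|+\delta\|R\|. \tag{16}$$

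We measure the best attainable accuracy by

$$e_{\rm T}(x,\delta)=\inf_{\beta>0}\operatorname{err}(R_\beta;x,\delta),\qquad e_{\rm MP}(x,\delta)=\inf_{\alpha_0\le\alpha\le\infty,\ \beta>0}\operatorname{err}(R_{\alpha,\beta};x,\delta),$$

$$\tilde e_{\rm T}(x,\delta)=\sup_{\|\xi\|\le\delta}\ \inf_{\beta>0}\|R_\beta(Ax+\xi)-x\|.$$

The last quantity is a lower bound for the worst-case error of (4) under every parameter choice rule, whether *a priori*, *a posteriori* or heuristic.

**Remark 1.** The function $g_0(\beta)=\|R_1\|/\|R_\beta\|$ is an index function. Indeed, the formula $R_\beta R_\beta^*=B^{-2}A^*(\beta I+K)^{-2}AB^{-2}$ shows that $\|R_\beta\|$ is non-increasing and that $\beta\|R_\beta\|$ is non-decreasing. Since $K$ is injective, $AR_\beta y\to y$ for every $y$ as $\beta\to0$. If $\|R_\beta\|$ stayed bounded, weak compactness would give $\mathcal R(A)=Y$. Thus $\|R_\beta\|\to\infty$ as $\beta\to0$.

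### 2.1. Comparison of two spectral decompositions

The *dyadic projections* of an injective operator $0\le H\le I$ are its spectral projections for the intervals $(2^{-i-1},2^{-i}]$, $i=0,1,\dots$. The following lemma turns two one-sided estimates into a norm equivalence.

**Lemma 1.** *Let $0\le H\le I$ and $0\le G\le I$ be injective, with dyadic projections $E_i$ and $F_j$, respectively. Suppose that $\mathcal R(F_j)\subset\mathcal R(H)$ for all $j$ and that, for some $\nu>0$,*

$$\|H^{-1}F_j\|\le c2^j,\qquad \|F_jE_i\|\le c2^{-(1+\nu)(j-i)}\quad(j\ge i). \tag{17}$$

*Then there is $t>1$ such that $\|G^ry\|\asymp\|H^ry\|$ for $0\le r\le t$.*

**Proof.** We may assume that $\nu\le1$. We may also replace $H$ by $\sum_i2^{-i}E_i$ and $G$ by $\sum_j2^{-j}F_j$, which affects only the constants.

The first bound in (17) gives $\|F_jE_i\|=\|E_iF_j\|\le c2^{j-i}$. Together with the second, this yields

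$$2^{j-i}\|F_jE_i\|\le c2^{-\nu|i-j|}\qquad\text{for all }i,j.$$

By Young's convolution inequality, the blocks $F_jJ_rE_i=2^{r(j-i)}F_jE_i$ define a bounded operator $J_r$ for $|r-1|<\nu$, and $J_r$ is norm continuous in $r$. Comparison of blocks shows that $G^rJ_r=H^r$. We claim that $J=J_1$ is invertible.

It is injective because $GJ=H$. For $y\in\mathcal R(F_j)$, the element $x=H^{-1}Gy$ satisfies $Jx=y$ and $\|x\|\le c\|y\|$. Therefore $J$ has dense range, and summation of these preimages gives

$$\|x\|\le c\sum_j\|F_jJx\|\qquad\text{for all }x. \tag{18}$$

We have to replace the sum in (18) by the $\ell^2$ norm. Let $\chi$ be the indicator function of $\{1,\dots,L\}\subset\mathbb Z$, and put $x^k=\sum_i\chi(i-k)E_ix$ for $k\in\mathbb Z$. Then

$$F_jJx^k=\chi(j-k)F_jJx+\sum_i\big(\chi(i-k)-\chi(j-k)\big)F_jJE_ix.$$

Applying (18) to $x^k$, we obtain

$$\|x^k\|\le c\sum_j\chi(j-k)\|F_jJx\|+c\sum_i\psi(i-k)\|E_ix\|,$$

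where $\psi(n)=\sum_{l\in\mathbb Z}2^{-\nu|l|}|\chi(n)-\chi(n+l)|$. Here $\sum_n\psi(n)\le\sum_l2|l|2^{-\nu|l|}$, independently of $L$, whereas $\sum_k\|x^k\|^2=L\|x\|^2$. Taking $\ell^2$ norms in $k$ gives

$$\sqrt L\,\|x\|\le cL\|Jx\|+c\|x\|,$$

with $c$ independent of $L$. For large $L$ this shows that $J$ is bounded below, which proves the claim.

By continuity, $J_t$ is invertible for some $t>1$. Since $H^t=J_t^*G^t$, the assertion holds for $r=t$. The Heinz–Kato inequality gives it for $r<t$. □

The cut-off argument is a variant of Sjöstrand's commutator technique for almost diagonal matrices [16]. The last step is an elementary case of Shneiberg's theorem on the stability of invertibility in interpolation scales [17].

### 2.2. The case of an arbitrary penalizing operator

**Theorem 1.** *The following statements are equivalent.*

(a) *For some $\tau>0$, every $x\in\mathcal R(|A|^\tau)$ satisfies $e_{\rm T}(x,\delta)=O(\delta^{\tau/(1+\tau)})$ as $\delta\to0$.*

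(b) *Statement* (a) *holds with $e_{\rm MP}$ in place of $e_{\rm T}$.*

(c) *Statement* (a) *holds with $\tilde e_{\rm T}$ in place of $e_{\rm T}$, and $R_\beta Ax\to x$ as $\beta\to0$ for every $x\in X$.*

(d) *For some index function $g$ and some $\tau>0$,*

$$\|R_\beta\|\le\frac c{g(\beta)},\qquad \big\|Q_\beta|A|^\tau\big\|\le c\,g(\beta)^\tau,\qquad 0<\beta\le1. \tag{19}$$

(e) *Condition (7) holds for some index function $g$ and some $t>1$.*

*Statements* (d) *and* (e) *hold for the same functions $g$. If they hold for one, they hold for $g=g_0$.*

The constants implied in (a)–(c) may depend on $x$ in an arbitrary way.

**Proof.** Since $e_{\rm MP}\le e_{\rm T}$, (a) implies (b).

(b)$\Rightarrow$(d). Letting $\alpha,\beta\to\infty$ shows that $e_{\rm MP}(x,\delta)\le\|x\|$. By (16), for fixed $\delta$ and $x$ in a bounded set, the infimum defining $e_{\rm MP}$ may therefore be restricted to a uniformly bounded family of operators. Consequently $e_{\rm MP}(\cdot,\delta)$ is continuous, and the sets

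$$D_n=\{w\in X:\ e_{\rm MP}(A^\tau w,a^{1+\tau})\le na^\tau\ \text{ for all }a\in(0,1]\}$$

are closed. They cover $X$, so by Baire's theorem some $D_n$ contains a ball.

For $w$ in this ball and $a\in(0,1]$, (16) provides $\alpha\ge\alpha_0$ and $\gamma>0$ such that

$$\|A^\tau w-R_{\alpha,\gamma}A^{1+\tau}w\|\le2na^\tau,\qquad\|R_{\alpha,\gamma}\|\le2n/a.$$

By (15), $\|R_\gamma\|\le c_1/a$ with $c_1$ independent of $w$ and $a$. Given a small $\beta$, take $a=2c_1/\|R_\beta\|\le1$. Then $\|R_\gamma\|<\|R_\beta\|$, so that $\gamma>\beta$, and (15) yields $\|Q_\beta A^\tau w\|\le c\mu_\beta g_0(\beta)^\tau$. Taking differences of points in the ball, we arrive at

$$\|Q_\beta A^\tau\|\le c\mu_\beta\,g_0(\beta)^\tau.$$

Now (13) with $a=Lg_0(\beta)$ gives

$$\mu_\beta\le2+cL+cL^{-\tau}\mu_\beta.$$

Each $\mu_\beta$ is finite, so a large $L$ gives $\mu_\beta\le c$. This proves (19) with $g=g_0$ for small $\beta$. For the remaining $\beta\le1$ it holds by continuity.

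(d)$\Rightarrow$(c). By (13) with $a=g(\beta)$, the operators $Q_\beta$, $\beta\le1$, are uniformly bounded. They tend to zero on the dense set $\mathcal R(A^\tau)$, and hence on $X$. The rate follows from (16) with $g(\beta)=\delta^{1/(1+\tau)}$.

(c)$\Rightarrow$(a). The uniform boundedness principle gives $\mu=\sup_{\beta>0}\mu_\beta<\infty$. We show that $e_{\rm T}\le(1+4\mu)\tilde e_{\rm T}$; for spectral methods a comparison of this kind is found in [7].

Let $\eta>\tilde e_{\rm T}(x,\delta)$. Choose $\beta$ with $\delta\|R_\beta\|=2\mu\eta$, and then $\xi$ with $\|\xi\|\le\delta$ and $\|R_\beta\xi\|>\mu\eta$. There are $\gamma_+,\gamma_->0$ such that

$$\|\pm R_{\gamma_\pm}\xi-Q_{\gamma_\pm}x\|\le\eta.$$

Suppose that both $\theta_\pm=\gamma_\pm/\beta$ are at most $1$. By (11), the vectors $z_\pm=\pm R_\beta\xi-\theta_\pm Q_\beta x$ then have norm at most $\mu\eta$. But

$$(\theta_++\theta_-)R_\beta\xi=\theta_-z_+-\theta_+z_-,$$

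which contradicts the choice of $\xi$. Thus one of the two parameters, say $\gamma$, exceeds $\beta$. It satisfies $\delta\|R_\gamma\|\le2\mu\eta$ and $\|Q_\gamma x\|\le(1+2\mu)\eta$, as required.

(d)$\Rightarrow$(e). We have seen that $Q_\beta$ is uniformly bounded. For $0<\tau'<\tau$, splitting the spectrum of $A$ at $g(\beta)$ gives

$$\|Q_\beta A^{\tau'}\|\le\|Q_\beta\|g(\beta)^{\tau'}+\|Q_\beta A^\tau\|g(\beta)^{\tau'-\tau}\le c\,g(\beta)^{\tau'}.$$

We may therefore assume that $\tau=1/l$ with $l\in\mathbb N$. By (10),

$$W_\beta A^{1+\tau}=AN,\qquad N=Q_\beta A^\tau,\qquad\|N\|\le c\,g(\beta)^\tau.$$

The decisive point is that $W_\beta$, unlike $Q_\beta$, is self-adjoint. Complexify the space if necessary, and take $y,z$ whose spectral supports with respect to $A$ stay away from zero. The function

$$f(\zeta)=\langle W_\beta A^{\zeta+\tau}y,\ A^{-\bar\zeta}z\rangle$$

is entire and bounded on vertical strips. On the line $\operatorname{Re}\zeta=1$ we have $|f|\le\|N\|\|y\|\|z\|$. Moving $W_\beta$ to the second factor gives the same bound on $\operatorname{Re}\zeta=-1-\tau$. By the three lines theorem and density,

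$$|\langle W_\beta A^{r+\tau}y,z\rangle|\le\|N\|\,\|y\|\,\|A^rz\|,\qquad0\le r\le1,$$

for all $y,z$. Douglas' lemma gives $W_\beta A^{r+\tau}=A^rN_r$ with $\|N_r\|\le\|N\|$. Using this successively for $r=1,1-\tau,\dots,0$, we obtain

$$\|W_\beta^{\,l+1}A^{1+\tau}\|=\|N_0N_\tau\cdots N_1\|\le c\,g(\beta)^{1+\tau}.$$

We now verify (17) for $H=A$ and $G=g(K)$. First choose $\beta$ with $g(\beta)=2^{-j-1}$. On $\mathcal R(F_j)$ we have $K\ge\beta$, and hence $AR_\beta=I-W_\beta\ge\frac12$. It follows that $\mathcal R(F_j)\subset\mathcal R(A)$ and

$$\|A^{-1}F_j\|\le2\|R_\beta\|\le c2^j.$$

Next choose the largest $\beta\le1$ with $g(\beta)=2^{-j}$. On $\mathcal R(F_j)$ we now have $W_\beta\ge\frac12$, so that

$$\|F_jA^{1+\tau}\|\le2^{l+1}\|W_\beta^{\,l+1}A^{1+\tau}\|\le c2^{-j(1+\tau)}.$$

This gives the second bound in (17) with $\nu=\tau$. Lemma 1 yields (7).

(e)$\Rightarrow$(d). By the Heinz–Kato inequality we may take $t=1+\tau$ with $\tau\le1$. For $0\le r\le t$ there are isomorphisms $J_r$ with $A^r=G^rJ_r$, where $G=g(K)$. Put $J=J_1$. Cancelling the injective factor $G$ in (10) and in $GJA^\tau=G^tJ_t$, we find

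$$JR_\beta=G^{-1}(I-W_\beta),\qquad JQ_\beta=W_\beta J,\qquad JA^\tau=G^\tau J_t. \tag{20}$$

For an index function and $0<\lambda,\beta\le1$,

$$\frac{\lambda}{(\lambda+\beta)g(\lambda)}\le\frac1{g(\beta)},\qquad\frac{\beta\,g(\lambda)^\tau}{\lambda+\beta}\le g(\beta)^\tau,$$

as is seen by treating $\lambda\le\beta$ and $\lambda>\beta$ separately. Hence (20) implies (19). □

**Remark 2.** Since (3) is order optimal for $\tau\le2$, method (4) can match the order of (3) for all solutions only if (7) holds. If (7) fails for all $g$ and $t>1$, the proof shows that every $D_n$ is nowhere dense. Then, for every $\tau>0$, both $e_{\rm T}$ and $e_{\rm MP}$ miss the optimal order at $x^\dagger=|A|^\tau w$ for a residual set of $w$. In this case the passage to small $\alpha$ in (6), proposed in [13], cannot be avoided.

**Remark 3.** Under (7) we have $JTJ^{-1}=K$. Thus order optimality on a single Hölder source set forces $B^{-2}A^*A$ to be similar to a self-adjoint operator. In particular, if $K$ is compact, then $B^{-2}A^*A$ has a Riesz basis of eigenvectors.

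### 2.3. The fractional link condition

**Theorem 2.** *Let $s>0$. If (8) holds with some $\varepsilon\in(0,1]$, then for $0\le p\le2+s\varepsilon$, $x\in\mathcal D(B^p)$, $0<\beta\le1$ and $\alpha\in[\alpha_0,\infty]$ we have*

$$\operatorname{err}(R_{\alpha,\beta};x,\delta)\le c\Big(\beta^{\frac p{2s+2}}\|B^px\|+\delta\beta^{-\frac s{2s+2}}\Big), \tag{21}$$

$$\|AQ_\beta x\|\le c\,\beta^{\frac{p+s}{2s+2}}\|B^px\|. \tag{22}$$

*In particular, $\beta=\delta^{(2s+2)/(p+s)}$ gives the order $\delta^{p/(p+s)}$. Moreover, the following statements are equivalent.*

(i) *Condition (8) holds for some $\varepsilon\in(0,1]$.*

(ii) *Condition (7) holds with $g(\lambda)=\lambda^{s/(2s+2)}$ and some $t>1$.*

(iii) *For some $\tau>0$, the choice $\beta=\delta^{(2s+2)/(s+s\tau)}$ gives $\operatorname{err}(R_\beta;x,\delta)=O(\delta^{\tau/(1+\tau)})$ for every $x\in\mathcal R(|A|^\tau)$.*

(iv) *The bound (22) holds for $p=0$ and for one $p>2$.*

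**Proof.** Let $g$ be as in (ii) and put $G=g(K)$. The operator $AB^{-1}$ is injective and has dense range, so its polar decomposition reads

$$AB^{-1}=K^{1/2}V=G^{1+1/s}V \tag{23}$$

with a unitary $V$. By (16) and the uniform boundedness principle, (iii) is equivalent to statement (d) of theorem 1 for this $g$. Hence (ii) and (iii) are equivalent.

(i)$\Rightarrow$(ii). We verify (17) for $H=A$. For $x\in\mathcal D(B)$, the interpolation inequalities for $B$ and for $A$ give

$$\|x\|^{1+s\varepsilon}\le\|B^{-s\varepsilon}x\|\,\|Bx\|^{s\varepsilon}\le c\|Ax\|^\varepsilon\|x\|^{1-\varepsilon}\|Bx\|^{s\varepsilon}.$$

Thus $\|x\|^{1+s}\le c\|Ax\|\|Bx\|^s$. By (23), each $y\in\mathcal R(F_j)$ has the form $y=Ax$ with $\|Bx\|\le c2^{j(1+1/s)}\|y\|$. Therefore $\|A^{-1}F_j\|\le c2^j$.

For the second bound, let $\Pi_b$ be the spectral projection of $B^s$ for $[1,b]$, and put $P_j=E_0+\dots+E_j$. By (8) and Douglas' lemma, $A^\varepsilon=B^{-s\varepsilon}M$ with a bounded $M$. This and (23) imply

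$$\|(I-\Pi_b)P_j\|\le c(2^j/b)^\varepsilon,\qquad\|F_jA\Pi_b\|\le2^{-j}(b/2^j)^{1/s}. \tag{24}$$

Take $b=L2^j$, with $L$ fixed so large that the first norm is at most $\frac12$. Then $P_j\Pi_bP_j\ge\frac34$ on $\mathcal R(P_j)$. For any $x$, the element $v=\Pi_b(P_j\Pi_bP_j)^{-1}P_jx$ satisfies $P_j(x-v)=0$ and $\|v\|\le\frac43\|x\|$. Hence

$$\|F_jAx\|\le\|A(x-v)\|+\|F_jA\Pi_bv\|\le c2^{-j}\|x\|.$$

For $i\le j$, we combine this estimate with (24) for $b=2^{(i+j)/2}$:

$$\|F_jAE_i\|\le\|F_jA\Pi_b\|+\|F_jA\|\,\|(I-\Pi_b)P_i\|\le c2^{-j}2^{-\nu(j-i)},\qquad\nu=\tfrac12\min\{\varepsilon,1/s\}.$$

Since $\|F_jE_i\|\le2^{i+1}\|F_jAE_i\|$, lemma 1 applies and gives (ii).

(ii)$\Rightarrow$(i). Write $A=GJ$ as in the proof of theorem 1. By (23), $JB^{-1}=G^{1/s}V$. The Heinz–Kato inequality gives $J\mathcal R(B^{-s\varepsilon})=\mathcal R(G^\varepsilon)$ whenever $s\varepsilon\le1$. By (20), also $J\mathcal R(A^\varepsilon)=\mathcal R(G^\varepsilon)$ for all small $\varepsilon>0$. Thus $\mathcal R(A^\varepsilon)=\mathcal R(B^{-s\varepsilon})$, which is (8).

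*The bounds (21) and (22).* Assume (8) for a given $\varepsilon$. We know that $A=GJ=J^*G$ with an isomorphism $J$, and that $JB^{-1}=G^{1/s}V$. Multiplying the last identity by its adjoint, we get

$$JB^{-2}=G^{2/s}(J^*)^{-1}.$$

From $A=J^*G$ and the Heinz–Kato inequality it follows that $(J^*)^{-1}\mathcal R(A^\varepsilon)=\mathcal R(G^\varepsilon)$. Therefore

$$J\mathcal R(B^{-2-s\varepsilon})=G^{2/s}(J^*)^{-1}\mathcal R(A^\varepsilon)=\mathcal R(G^{2/s+\varepsilon}).$$

One more application of that inequality gives $JB^{-p}=G^{p/s}M_p$ with a bounded $M_p$, for $0\le p\le2+s\varepsilon$. By (20),

$$Q_\beta B^{-p}=J^{-1}W_\beta K^{\frac p{2s+2}}M_p,\qquad AQ_\beta B^{-p}=W_\beta K^{\frac{p+s}{2s+2}}M_p.$$

Both exponents lie in $[0,1]$, and $\|W_\beta K^r\|\le\beta^r$ for such $r$. Together with the first bound in (19), this proves (22), and (21) for $\alpha=\infty$. The constants obtained depend only on $s$, $\varepsilon$, $p$ and the constants in (8).

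For finite $\alpha$ we eliminate $u$ from (6), as in [13]. Put $S=(I+\alpha^{-1}A^2)^{-1/2}$. The component $v$ minimizes (4) with the operator $SA$ and the data $Sy_\delta$. This operator satisfies (8) uniformly in $\alpha\ge\alpha_0$, so $v$ obeys the bound (21). Finally, $u=(\alpha I+A^2)^{-1}A(y_\delta-Av)$ has norm at most $\|x-v\|+\delta/(2\sqrt{\alpha_0})$. This proves (21). We have also shown that (i) implies (iv).

(iv)$\Rightarrow$(i). This time we apply lemma 1 to $H=B^{-1}$ and to $\Gamma=V^*G^{1/s}V$ in place of $G$. Let $E_i$ and $F_j$ denote their dyadic projections. In view of (10) and (23), the bound (22) for $x=B^{-1}z$ reads

$$\big\|\beta(\beta I+\Gamma^{2s+2})^{-1}\Gamma^{s+1}z\big\|\le c\beta^{\frac{p+s}{2s+2}}\|B^{p-1}z\|.$$

The choice $\beta=2^{-j(2s+2)}$ gives

$$\|F_jz\|\le c2^{-j(p-1)}\|B^{p-1}z\|.$$

For $p=0$, Douglas' lemma turns this into the range inclusion and the first bound required in lemma 1. For $p=2+\nu$, it gives the second bound. Hence $\|\Gamma^rz\|\asymp\|B^{-r}z\|$ for $0\le r\le t$, with some $t>1$.

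In particular, $\Gamma=MB^{-1}$ with an isomorphism $M$. For $x=B^{-1}z$ we have $\|Ax\|=\|\Gamma^{s+1}z\|=\|\Gamma^sMx\|$, and by density the outer terms agree for all $x$. If $\varepsilon\le1$ and $1+s\varepsilon\le t$, the Heinz–Kato inequality yields

$$\|A^\varepsilon x\|\asymp\|\Gamma^{s\varepsilon}Mx\|=\|\Gamma^{1+s\varepsilon}z\|\asymp\|B^{-s\varepsilon}x\|.$$

This holds on $\mathcal D(B)$, and hence on $X$. □

**Remark 4.** The invertibility of $J$ means that $X$ is an interpolation space between $\mathcal D(B)$ and the space normed by $\|Ax\|$. For $\varepsilon=1$ this is the standard starting point of regularization in Hilbert scales [5, section 8.5]. For smaller $\varepsilon$ it can also be deduced from Wolff's reiteration theorem [18].

Statement (iii) prescribes the parameter choice. For mildly ill-posed problems this restriction can be removed. We denote the singular values of a compact operator, in non-increasing order, by $\sigma_n(\cdot)$.

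**Theorem 3.** *Let $A$ and $B^{-1}$ be compact, and suppose that, for some $s>0$,*

$$\sigma_n(B^{-s})\asymp\sigma_n(A)\asymp\sigma_{2n}(A). \tag{25}$$

*Then each of the statements* (a)–(e) *of theorem 1 holds if and only if (8) holds for some $\varepsilon\in(0,1]$.*

**Proof.** By theorem 2, it suffices to show that in (7) the function $g$ can be replaced by $\lambda^{s/(2s+2)}$. Put $\sigma_n=\sigma_n(A)$ and $k_n=\sigma_n(K)$. Since $A=g(K)J$ with an isomorphism $J$, we have $g(k_n)\asymp\sigma_n$. By (25),

$$\sqrt{k_n}=\sigma_n(AB^{-1})\le\sigma_{\lceil n/2\rceil}(A)\,\sigma_{\lceil n/2\rceil}(B^{-1})\le c\,\sigma_n^{1+1/s}.$$

From $AB^{-1}=K^{1/2}V$ we see that $JB^{-1}V^*$ is diagonal in an eigenbasis of $K$, with the entries

$$d_n=\sqrt{k_n}/g(k_n)\le c\,\sigma_n^{1/s}.$$

The $n$th largest of these entries is of the order $\sigma_n(B^{-1})\asymp\sigma_n^{1/s}$. Hence there is $j\ge n$ with $d_j\ge c\sigma_n^{1/s}$, and the upper bound on $d_j$ forces $\sigma_j\ge c\sigma_n$. Consequently,

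$$\sqrt{k_n}\ge\sqrt{k_j}=d_j\,g(k_j)\ge c\,\sigma_n^{1+1/s}.$$

Thus $g(k_n)\asymp k_n^{s/(2s+2)}$, as required. □

If $\sigma_n(A)\asymp n^{-a}$ and $\sigma_n(B^{-1})\asymp n^{-b}$ with $a,b>0$, then (25) holds with $s=a/b$. It places no restriction on the singular vectors.

## 3. Examples

In this section we examine the distance between (5) and (8). The normalization of $A$ and $B$ plays no role here.

### 3.1. Finitely smoothing operators with arbitrary boundary conditions

Let $X=L^2(\Omega)$ for a bounded smooth domain $\Omega$. Suppose that, for positive integers $a$ and $b$,

$$H_0^a(\Omega)\subset\mathcal R(A^*)\subset H^a(\Omega),\qquad H_0^b(\Omega)\subset\mathcal D(B)\subset H^b(\Omega),$$

and put $s=a/b$. Condition (5) means that $\mathcal R(A^*)=\mathcal D(B^s)$, so it requires the boundary conditions of the two operators to match.

For $a\varepsilon<\frac12$, interpolation with $L^2(\Omega)$ removes the boundary conditions [9, chapter 1, section 11], and

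$$\mathcal R(|A|^\varepsilon)=H^{a\varepsilon}(\Omega)=\mathcal R(B^{-s\varepsilon}).$$

Thus (8) always holds for such $\varepsilon$. By theorem 2, the order $\delta^{p/(p+s)}$ is attained on $\mathcal D(B^p)$ for all $0<p<2+\frac1{2b}$. This includes the oversmoothing range $p<1$.

### 3.2. A Volterra operator with a variable coefficient

In real $L^2(0,1)$, let $\|Bx\|=\|x\|_{H^1}$ with $\mathcal D(B)=H^1(0,1)$, and let

$$(Ax)(t)=\int_0^tm(r)x(r)\,\mathrm dr,\qquad m,\ 1/m\in L^\infty(0,1).$$

Such operators arise by linearizing a Hammerstein equation at an iterate. They belong to the situation for which the verification of (5) is questioned in [13].

Condition (25) holds with $s=1$ for every such $m$, and

$$\mathcal R(A^*)=\{mz:\ z\in H^1,\ z(1)=0\}.$$

This space does not contain the constant function $1$, so (5) never holds. On the other hand, $\mathcal R(|A|^\varepsilon)=mH^\varepsilon$ for $\varepsilon<\frac12$. Theorem 3 therefore gives a complete answer: *method (4) is order optimal on some Hölder source set if and only if $mH^\varepsilon=H^\varepsilon$ for some $\varepsilon\in(0,\frac12)$.* This is the case for every piecewise Hölder continuous $m$ with $1/m\in L^\infty$, even if $m$ jumps or changes sign.

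Continuity alone is not enough, and the loss can be severe. Take the positive continuous function

$$m(t)=2+\sum_{j\ge1}j^{-2}\cos(2^j\pi t).$$

Its Fourier coefficients on dyadic intervals show that it lies in no space $H^\eta$, $\eta>0$, on any subinterval. We claim that $e_{\rm T}(x,\delta)$ has no Hölder rate for any non-zero $x\in\mathcal R(A^*)$, although (3) recovers each such $x$ with the order $\sqrt\delta$.

For $z\in H_0^1$, integration by parts gives $\int mz^2\le\|Az\|\|Bz\|$. On the span of the first $n$ sine functions this implies $\|Az\|\ge cn^{-2}\|Bz\|$, so $\sigma_n(K)\ge cn^{-4}$. Since $\sigma_n(I-W_\beta)\le\sigma_n(A)\|R_\beta\|$, it follows that $\|R_\beta\|\ge c\beta^{-1/4}$ for small $\beta$.

Suppose now that $e_{\rm T}(x,\delta)=O(\delta^\nu)$ with $\nu>0$. By (16), this rate is attained with parameters $\beta\ge c\delta^4$. The elements $R_\beta Ax$ then lie within $O(\delta^\nu)$ of $x$, and their $H^1$ norms are at most $\beta^{-1/2}\|Ax\|=O(\delta^{-2})$. By interpolation, $x\in H^\eta$ for some $\eta\in(0,\frac12)$. If $x=mz$ with $0\ne z\in H^1$, then $m\in H^\eta$ on an interval where $z$ stays away from zero. This contradiction proves the claim.

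### 3.3. The exponent can be arbitrarily small

Let $X=Y=\ell^2(\mathbb N_0)$ and $0<\kappa<1$. Define $(Gx)_j=2^{-j}x_j$ and $(Jx)_j=x_j-\kappa x_{j-1}$, with $x_{-1}=0$. Then $J$ is an isomorphism. Put

$$A=GJ,\qquad B^{-2}=J^{-1}G^2(J^*)^{-1}.$$

Here $K=G^4$, $R_\beta=J^{-1}G^3(\beta I+G^4)^{-1}$ and $Q_\beta=J^{-1}W_\beta J$. The tridiagonal operator $G^{-2}JJ^*G^2$ is bounded, so

$$\|R_\beta\|\le c\beta^{-1/4},\qquad\|Q_\beta A^*A\|\le c\|W_\beta G^2\|\le c\beta^{1/2}.$$

Thus (19) holds with $g(\beta)=\beta^{1/4}$ for $\tau=2$, and hence for all $\tau\le2$. Method (4) is order optimal on the entire range $0<\tau\le2$ of method (3).

Since $\sigma_n(A)\asymp\sigma_n(B^{-1})\asymp2^{-n}$, only $s=1$ is possible in (8). For $0<\varepsilon\le1$, the Heinz–Kato inequality gives

$$\mathcal R(|A|^\varepsilon)=J^*\mathcal R(G^\varepsilon)\subset\mathcal R(G^\varepsilon),\qquad\mathcal R(B^{-\varepsilon})=J^{-1}\mathcal R(G^\varepsilon)\ni(1,\kappa,\kappa^2,\dots).$$

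Condition (8) therefore requires $\varepsilon<\log_2(1/\kappa)$, and this bound tends to zero as $\kappa\to1$. So in the implication (iii)$\Rightarrow$(i) of theorem 2, no fixed positive exponent can be guaranteed, even when $\tau=2$.

**Remark 5.** Three cases lie outside our results. The first is that of data-dependent parameter rules for pairs $A,B$ such that (4) diverges for some exact data. The second is order optimality under logarithmic source conditions only, where the geometric decay used in lemma 1 is not available. The third is the scheme (6) with $\alpha$ tending to zero more slowly than the optimal parameter of (3). It would be of interest to know how much of the link condition remains necessary in each of them.

## References

[1] Böttcher A, Hofmann B, Tautenhahn U and Yamamoto M 2006 Convergence rates for Tikhonov regularization from different kinds of smoothness conditions *Appl. Anal.* **85** 555–78

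[2] Douglas R G 1966 On majorization, factorization, and range inclusion of operators on Hilbert space *Proc. Am. Math. Soc.* **17** 413–5

[3] Egger H and Hofmann B 2018 Tikhonov regularization in Hilbert scales under conditional stability assumptions *Inverse Problems* **34** 115015

[4] Egger H and Neubauer A 2005 Preconditioning Landweber iteration in Hilbert scales *Numer. Math.* **101** 643–62

[5] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[6] Fornasier M, Naumova V and Pereverzyev S V 2014 Parameter choice strategies for multipenalty regularization *SIAM J. Numer. Anal.* **52** 1770–94

[7] Hohage T and Weidling F 2017 Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods *SIAM J. Numer. Anal.* **55** 598–620

[8] Kato T 1961 A generalization of the Heinz inequality *Proc. Japan Acad.* **37** 305–8

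[9] Lions J-L and Magenes E 1972 *Non-Homogeneous Boundary Value Problems and Applications* vol 1 (Berlin: Springer)

[10] Mukherjee D and Panda A A 2026 Nonlocal Tikhonov regularization: Hilbert scales, explicit rates, and the classical limit arXiv:2608.15315

[11] Nair M T, Pereverzev S V and Tautenhahn U 2005 Regularization in Hilbert scales under general smoothing conditions *Inverse Problems* **21** 1851–69

[12] Natterer F 1984 Error bounds for Tikhonov regularization in Hilbert scales *Appl. Anal.* **18** 29–37

[13] Naumova V and Pereverzyev S V 2013 Multi-penalty regularization with a component-wise penalization *Inverse Problems* **29** 075002

[14] Neubauer A 1988 When do Sobolev spaces form a Hilbert scale? *Proc. Am. Math. Soc.* **103** 557–62

[15] Neubauer A 1997 On converse and saturation results for Tikhonov regularization of linear ill-posed problems *SIAM J. Numer. Anal.* **34** 517–27

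[16] Sjöstrand J 1995 Wiener type algebras of pseudodifferential operators *Séminaire sur les Équations aux Dérivées Partielles 1994–1995* (Palaiseau: École Polytechnique) exposé IV

[17] Shneiberg I Ya 1974 Spectral properties of linear operators in interpolation families of Banach spaces *Mat. Issled.* **9** 214–29

[18] Wolff T H 1982 A note on interpolation spaces *Harmonic Analysis (Lecture Notes in Mathematics* vol 908*)* (Berlin: Springer) pp 199–204
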